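# Mode Preview Shortens the Road: A Sharp Threshold for Mean-Square Stabilization of Linearized Mixed-Autonomy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ramp metering of linearized, congested traffic made of Human-driven Vehicles (HVs) and Autonomous Vehicles (AVs). The AV spacing follows a finite Markov chain with constant rates. Its jumps change the Riemann coordinates as well as the speeds, and they need not be small or rare. The controller knows the mode and may receive exact advance notice of its changes. We measure this notice by the distance $D\ge0$ that a congestion wave covers in the meantime. We prove that there is a critical length $L_c\in(0,\infty]$ with the following property for a road of length $L$. If $L-D>L_c$, no controller is mean-square stabilizing, even with the full state. If $L-D<L_c$, a linear feedback from one detector, placed anywhere, gives mean-square exponential stability. The result holds for Markov-jumping hyperbolic systems with one negative speed under a transversality condition, which the traffic model satisfies when AVs are slower than HVs and have at least their impact area. The notice $D=L$ allows every decay rate for every chain. For two spacing values satisfying an explicit sign condition, no shorter notice works for all switching rates.

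## 1 Introduction

Ramp metering damps stop-and-go waves by sending corrective waves upstream through the queue. Such a correction takes time to arrive. When AVs share the road, their spacing policy can change during that time, and the correction then meets different dynamics from those it was computed for.

Congested traffic is commonly described by the Aw–Rascle–Zhang (ARZ) model [3,21], whose linearization can be stabilized by backstepping [20]. Two vehicle classes were coupled through area occupancy in [13], and the resulting system was stabilized in [5]. Zhang, Yu, Auriol and Pereira [26] let the AV spacing in this model follow a Markov chain. They studied a nominal full-state controller when the spacing is close to its nominal value on average, and they left observers and output feedback as open problems.

For switched hyperbolic systems, sufficient stability conditions were given in [1,15], and for Markov-jumping ones in [19,22]. Robustness of nominal backstepping has been studied under closeness on average [2,23,24] and under a uniformly small mismatch [25]. These results do not say when stabilization is possible for large jumps, or what the controller must know.

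The model of [26] has a particular difficulty: its transport matrices do not commute. Each jump splits a wave into upstream and downstream parts, so disturbances can stay on the road and grow. Related effects are known for switched systems [1] and for waves in randomly varying media [6]. Time-varying backstepping [7] assumes a diagonal transport matrix and does not cover such jumps.

We allow the controller to use the mode, and to learn of mode changes in advance, as when a fleet announces a new spacing before adopting it. Mode preview has been studied for finite-dimensional systems [9,16]. For the linearized model, under the assumptions of Section 2, we prove the following.

- Away from the borderline $L-D=L_c$, stabilizability depends on the road length $L$ and the look-ahead distance $D$ only through $L-D$. Preview acts as a displacement of the ramp upstream.
- One detector achieves the same threshold as the full state. For $D=0$ and a known mode, this answers the output-feedback question without any closeness condition. The underlying observer is exact in finite time along every switching path.
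- For two spacing values satisfying a sign condition, the critical length is of the order of the inverse switching rate. Preview can therefore be indispensable.

We use the classical exchange of time and space [12,17], surveyed in [10]. Prescribing a virtual input upstream and solving for the actual one also appears in [18]. Lemma 8 adapts the jump linear-quadratic argument of [11] and Datko's argument [8]. The new steps are the continuation through non-commuting jumps and a graded truncation, which turns pathwise estimates with non-integrable constants into mean-square estimates.

Section 2 presents the model. Section 3 constructs the observer and states the main theorem, which Section 4 proves. Section 5 bounds the critical length and evaluates an example. Section 6 concludes.

## 2 Mixed-autonomy traffic with Markov spacing

### 2.1 Model and linearization

Let $k=1$ denote HVs and $k=2$ AVs. The densities and speeds of [26] satisfy
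$$
\partial_t\rho_k+\partial_x(\rho_kv_k)=0,\qquad \partial_t\psi_k+v_k\partial_x\psi_k=-\psi_k/\iota_k,\qquad \psi_k=v_k-V_{e,k}(AO),\tag{1}
$$
where
$$
AO=\alpha_1\rho_1+\alpha_2\rho_2,\qquad V_{e,k}(AO)=V_k\big(1-(AO/\overline{AO}_k)^{\gamma_k}\big).
$$
Here $\alpha_k=a_k/W$ is the impact area divided by the road width. The area $a_2$ is set by the AV spacing and depends on a mode $\sigma(t)\in\{1,\dots,r\}$. The mode is a right-continuous Markov chain with constant rates $\tau_{ij}\ge0$, $\tau_{ii}=0$. We put $c_i=\sum_j\tau_{ij}$ and $\bar c=\max_ic_i$.

The state $\rho=\rho^*$, $\psi=0$ solves (1) along every path, with mode-dependent speeds $v_k^*$. At the inlet, both densities and the total flow are held at equilibrium. At the outlet, the ramp sets the deviation of the total flow.

By (1), $\rho$ and $\psi$ do not jump when the mode changes. We therefore linearize in $z=(\rho_1-\rho_1^*,\rho_2-\rho_2^*,\psi_1,\psi_2)$. With $p_k=-\rho_k^*V'_{e,k}>0$, this gives $z_t+A_\sigma z_x=Bz$, where
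$$
A_i=\begin{pmatrix}\operatorname{diag}(v^*)-p\alpha^{\mathsf T}&\operatorname{diag}(\rho^*)\\0&\operatorname{diag}(v^*)\end{pmatrix},\qquad B=-\operatorname{diag}(0,0,\iota_1^{-1},\iota_2^{-1}),\tag{2}
$$
and $v^*,p,\alpha$ are evaluated in mode $i$.

**Assumption A (traffic).** In every mode, $v_1^*>v_2^*>0$, $a_2\ge a_1$, and the traffic is congested: $\sum_k\alpha_kp_k/v_k^*>1$.

### 2.2 The system in mode $i$

We treat the general system
$$
z_t+A_{\sigma(t)}z_x=B_{\sigma(t)}(x)z,\qquad 0<x<L,\quad z\in\mathbb R^{n+1},\tag{3}
$$
with $B_i\in L^\infty(0,\infty)$. We assume that $\mathbf T_iA_i\mathbf T_i^{-1}=\Lambda_i=\operatorname{diag}(\Lambda_i^+,-\mu_i)$, where $\Lambda_i^+$ is diagonal and positive and $\mu_i>0$. In the Riemann coordinates $w=(w^+,w^-)=\mathbf T_\sigma z$, the boundary conditions are
$$
w^+(0,t)=Q_\sigma w^-(0,t),\qquad w^-(L,t)=R_\sigma w^+(L,t)+U(t).\tag{4}
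$$
A detector at a point $x_m\in[0,L]$ measures $y(t)=z(x_m,t)$.

The state $z$ is continuous in time, so a jump from $i$ to $j$ multiplies $w$ by
$$
S_{ij}=\mathbf T_j\mathbf T_i^{-1}=\begin{pmatrix}S_{ij}^{++}&S_{ij}^{+-}\\S_{ij}^{-+}&S_{ij}^{--}\end{pmatrix}.
$$

**Assumption T (transversality).** The scalar $S_{ij}^{--}$ is nonzero for all $i,j$.

In other words, no jump turns an upstream wave entirely into downstream waves. This always holds if the Riemann coordinates do not depend on the mode.

**Lemma 1.** *Under Assumption A, the linearized traffic model has the form (3)–(4) with four distinct speeds in each mode, and it satisfies Assumption T.*

*Proof.* The eigenvalues of (2) are $v_1^*$, $v_2^*$ and the two roots of $\sum_k\alpha_kp_k/(v_k^*-\lambda)=1$. By Assumption A, these roots are some $\lambda_3\in(v_2^*,v_1^*)$ and $-\mu<0$. Put $\delta_k=v_k^*+\mu$. Right and left eigenvectors for $-\mu$ are
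$$
\mathbf r=\Big(\frac{p_1}{\delta_1},\frac{p_2}{\delta_2},0,0\Big),\qquad 
\mathbf l=\Big(\frac{\alpha_1}{\delta_1},\frac{\alpha_2}{\delta_2},-\frac{\rho_1^*\alpha_1}{\delta_1^2},-\frac{\rho_2^*\alpha_2}{\delta_2^2}\Big).\tag{5}
$$
The entry $S_{ij}^{--}$ is a nonzero multiple of $\mathbf l^j\cdot\mathbf r^i$, which is positive.

The inlet conditions say that $z(0,t)$ is a multiple of $(0,0,\rho_2^*,-\rho_1^*)$. The product of this vector with $\mathbf l$ is $\rho_1^*\rho_2^*(\alpha_2/\delta_2^2-\alpha_1/\delta_1^2)>0$. Hence these conditions read $w^+=Q_iw^-$.

The deviation of the total flow is $(1,1,0,0)A_iz$, which is nonzero at $z=\mathbf r$. The outlet condition can thus be solved for $w^-$, with $U$ a nonzero multiple of the ramp input. ∎

**Remark 2.** The linear system of [26] keeps the density and speed deviations continuous at jumps. It is also of the form (3)–(4). Rewriting (5) in those variables gives
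$$
\mathbf l^i\cdot\mathbf r^j=\sum_k\frac{\alpha_k^ip_k^j}{\delta_k^j}\Big[\frac1{\delta_k^i}+\frac{\delta_k^j}{(\delta_k^i)^2}-\sum_m\frac{\alpha_m^ip_m^i}{(\delta_m^i)^2}\Big].
$$
The inner sum is at most $1/\delta_2^i$. So, for that convention, Assumption T holds whenever $\delta_1^j/\delta_1^i>(\delta_1^i-\delta_2^i)/\delta_2^i$ for all $i,j$.

### 2.3 Look-ahead, well-posedness, and control objective

Let $X(t)=\int_0^t\mu_{\sigma(s)}ds$ be the distance covered by a congestion wave. An input has *look-ahead* $D\ge0$ if its restriction to $[0,t]$ is square integrable and is a measurable function of the mode on $\{s:X(s)\le X(t)+D\}$. It is *causal* if $D=0$.

Unless physical time is specified, we use $X$ as the time variable. This divides $A_i$, $B_i$ and $\tau_{ij}$ by $\mu_i$, and the mode remains a Markov chain with constant rates. The negative speed becomes $-1$, and look-ahead $D$ means knowledge of $\sigma$ on $[0,t+D]$. We fix $\beta\ge1$ such that all positive speeds are at least $1/\beta$.

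Solutions are understood along characteristics. They are continuous in $t$ with values in $L^2_x$, and continuous in $x$ with values in $L^2_{t,\mathrm{loc}}$. For a fixed mode, existence, uniqueness and continuous dependence on $(z_0,U)\in L^2\times L^2$ are standard; see [4, Appendix A] and [7, Appendix A].

Let $t_1<t_2<\dots$ be the jump times, let $N(t)$ count those in $[0,t]$, and let $\|\cdot\|$ be the $L^2_x$ norm. Concatenation gives a unique solution along each path, with
$$
\sup_{s\le t}\|z(s)\|^2+\sup_x\int_0^t|z(x,s)|^2ds\le K_t^{1+N(t)}\Big(\|z_0\|^2+\int_0^t|U|^2\Big).\tag{6}
$$
Here and below, $C$ and $K_t$ are deterministic constants that may change from line to line. On $[0,x]\times[0,t]$, the solution depends only on $z_0$, on $\sigma|_{[0,t]}$ and on $U|_{[0,t-(L-x)]}$.

We use three elementary properties of the chain. First, $N(t)$ is stochastically dominated by a Poisson variable of mean $\bar ct$, so $\mathbb EK^{N(t)}<\infty$ for every $K$. Second, call a path *$d$-separated* on an interval if its jumps there are at least $d$ apart. Then
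$$
\mathbb P(\sigma\text{ is not $d$-separated on }[0,t])\le\bar c^{\,2}td.\tag{7}
$$
Third, for a causal input and $f\ge0$,
$$
\mathbb E\sum_{a<t_k\le b}f\big(\sigma(t_k^-),\sigma(t_k),z(t_k)\big)=\mathbb E\int_a^b\sum_j\tau_{\sigma(t)j}\,f\big(\sigma(t),j,z(t)\big)\,dt.\tag{8}
$$

We call $(L,D)$ *stabilizable* if, for every initial state and mode, some input with look-ahead $D$ gives
$$
\mathbb E\int_0^\infty\|z(t)\|^2dt<\infty.
$$
This property is the same in physical time. It is deliberately weak. The input may depend on $z_0$ in any way and is not penalized, so nonlinear and dynamic full-state feedbacks are included. The *critical length* is
$$
L_c=\sup\{L>0:(L,0)\text{ is stabilizable}\}.
$$

## 3 Sidewise design and mean-square exponential stabilization

Assumption T is in force in Sections 3 and 4. We write $M(d)$ for a finite constant that is valid for all $d$-separated paths.

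### 3.1 Sidewise continuation

**Lemma 3.** *Let $\sigma$ be a $d$-separated path on $\mathbb R$ with finitely many jumps. Let $x_0\in[0,L]$ and $g\in L^2(\mathbb R)^{n+1}$. Equation (3), without boundary conditions, has a solution $z=\mathcal Sg$ on $[0,L]\times\mathbb R$ with $z(x_0,\cdot)=g$. It is linear in $g$, and*
$$
\sup_t\|z(t)\|^2+\sup_x\int_{\mathbb R}|z(x,t)|^2dt\le e^{C(1+1/d)}\int_{\mathbb R}|g|^2.\tag{9}
$$
*Moreover, on either side of $x_0$, any solution defined for $a\le t\le b$ is determined by $z(x_0,\cdot)$ and $\sigma$ on $(a,b)$ throughout the region*
$$
\begin{aligned}
a+\beta(x-x_0)&\le t\le b-(x-x_0)&&\text{if }x\ge x_0,\\
a+(x_0-x)&\le t\le b-\beta(x_0-x)&&\text{if }x\le x_0.
\end{aligned}\tag{10}
$$

*Proof.* Let $x\ge x_0$ and regard $x$ as the evolution variable. Between jumps, $w_x+\Lambda_\sigma^{-1}w_t=Fw$ with $F$ bounded. Thus $w^+$ is carried toward later times with slopes $dt/dx\le\beta$, and $w^-$ is carried toward earlier times with slope $-1$.

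At a jump from $i$ to $j$, let $w_{\rm b}$ and $w_{\rm a}$ be the values before and after. The characteristics entering the jump line carry $w_{\rm b}^+$ and $w_{\rm a}^-$. By Assumption T, the relation $w_{\rm a}=S_{ij}w_{\rm b}$ is equivalent to
$$
w_{\rm b}^-=\frac{w_{\rm a}^--S_{ij}^{-+}w_{\rm b}^+}{S_{ij}^{--}},\qquad w_{\rm a}^+=S_{ij}^{++}w_{\rm b}^++S_{ij}^{+-}w_{\rm b}^-.\tag{11}
$$
These are exactly the values carried by the characteristics leaving the line.

Consider a strip $x_0\le x\le x_0+h$ with $\beta h<d$, and follow a characteristic back from one of its points. If it meets a jump line, apply (11) and follow the entering characteristics. They reach $x=x_0$ without meeting another jump line. The problem on the strip therefore takes the form
$$
w=\mathcal Pg+\mathcal Iw,
$$
where $\mathcal Pg$ consists of shifted and dilated pieces of $g$, and $\mathcal Iw$ consists of integrals of $Fw$ along these segments.

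Each characteristic branches at most once in the strip. Hence, in $C([x_0,x_0+h];L^2(\mathbb R))$, we have $\|\mathcal P\|\le C$ and $\|\mathcal I\|\le Ch$, with $C$ independent of the path. For $Ch\le1/2$ there is a unique fixed point, of norm at most $2C\|g\|_{L^2}$.

The same formula, after an affine change of variable in each term, bounds the traces on the lines $t=\text{const}$ and shows that they are continuous in $t$ between jumps. By (11), $z$ is also continuous across jumps. Covering $[x_0,L]$ with $O(1+1/d)$ strips gives (9).

At a point of (10), the formula involves only points of (10). The contraction argument restricted to that region gives the last assertion.

The case $x\le x_0$ follows by reversing both $x$ and $t$, which replaces $S_{ij}$ by $S_{ji}$. ∎

### 3.2 Observer and control along a fixed path

**Theorem 4.** *Let Assumption T hold, let $\sigma$ be any path with locally finitely many jumps, and put $T_o=2\beta L$.*

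*(i) For $t\ge T_o$, the state $z(t)$ is a linear function of $y$ and $U$ on $[t-T_o,t]$. This function depends only on the path in that window. Its norm is at most $M(d)$ if the path is $d$-separated there.*

*(ii) There is an input with look-ahead $L$, linear in $z_0$, such that $z((1+\beta)L)=0$.*

*Proof.* In each part, we apply Lemma 3 to the path frozen outside the relevant window.

(i) Take $t=T_o$ and $x_0=x_m$, and extend $y|_{[0,T_o]}$ by zero. By (10), $\mathcal Sy$ equals $z$ on the whole road at time $\beta L$. Solving (3)–(4) forward from that time gives $z(T_o)$. The bound follows from (9), (6) and $N(T_o)\le1+T_o/d$.

(ii) Let $z^\circ$ be the solution with $U=0$. Take $x_0=0$ and $g=-z^\circ(0,\cdot)\mathbf 1_{(L,(2+\beta)L)}$, and put $z=z^\circ+\mathcal Sg$. By (10), $z(0)=z_0$ and $z((1+\beta)L)=0$. At each time, $z(0,t)$ equals $z^\circ(0,t)$ or zero, so the inlet condition holds. Define $U$ by the outlet condition. By (10) again, $U|_{[0,t]}$ depends only on $\sigma|_{[0,t+L]}$. ∎

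Assumption T cannot simply be dropped. If $A_1=-A_2=\operatorname{diag}(1,-1)$ and $B_i=0$, fast periodic switching keeps a narrow pulse away from the detector and the boundaries forever.

### 3.3 Mean-square exponential stabilization

**Theorem 5.** *Consider (3)–(4) under Assumption T, with any finite Markov chain with constant rates. Then $L_c>0$, and the following holds for all $L>0$ and $D\ge0$.*

*(a) If $L-D>L_c$, then $(L,D)$ is not stabilizable.*

*(b) If $L-D<L_c$, then for every detector position there is a linear feedback, using past values of $y$ and the mode with look-ahead $D$, such that in physical time*
$$
\mathbb E\|z(t)\|^2+\mathbb E\int_t^\infty|U(s)|^2ds\le\varsigma e^{-\zeta t}\|z_0\|^2\tag{12}
$$
*for some $\varsigma,\zeta>0$, all $t\ge0$, and all initial states and modes.*

Section 4 contains the proof. Let $\underline\mu$ and $\bar\mu$ be the smallest and largest physical speeds $\mu_i$.

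**Corollary 6.** *Under the hypotheses of Theorem 5, suppose that the mode is known $H$ units of physical time in advance. Stabilization is impossible if $\bar\mu H<L-L_c$. One detector achieves (12) if $\underline\mu H>L-L_c$. If $H\ge L/\underline\mu$, it achieves (12) with any prescribed $\zeta$, whatever the rates.*

*Proof.* This preview contains look-ahead $\underline\mu H$ and is contained in look-ahead $\bar\mu H$. For the last claim, apply Theorem 5 to $e^{\zeta t/2}z$. It solves (3)–(4) with $B_i+(\zeta/2)I$ in place of $B_i$, and the critical length of that system is positive too. ∎

In the traffic model, the inflow $\sum_k\rho_k^*v_k^*$ decreases strictly with $a_2$, so it reveals the current spacing. Also, $z(0,t)$ is determined by the HV speed deviation. When the modes have distinct spacings and $D=0$, an inlet detector therefore supplies everything the controller needs.

## 4 Stability analysis

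Theorem 4 does not by itself give mean-square bounds. Two jumps are within distance $d$ with probability of order $d$, while the constant in (9) grows like $e^{C/d}$. We first construct a controller on a shorter road, then transfer it to the actual ramp, and finally truncate it.

### 4.1 Causal control of a subcritical road

**Lemma 7.** *There is $c_0>0$, independent of the rates, such that $L_c\ge c_0/(1+\bar c)$.*

*Proof.* On a road of length $\ell$, choose the input so that $w^-(\ell,t)=0$. Put
$$
\mathcal E=\int_0^\ell\big(e^{-x/\ell}|w^+|^2+a\,e^{x/\ell}|w^-|^2\big)dx,\qquad a=1+\max_iQ_i^{\mathsf T}\Lambda_i^+Q_i.
$$
Between jumps, integration by parts gives $\dot{\mathcal E}\le(C-1/(\beta\ell))\mathcal E$. A jump multiplies $\mathcal E$ by at most $C$. The constant $C$ depends neither on $\ell$ nor on the rates. Hence
$$
\mathbb E\,\mathcal E(t)\le e^{(C+C\bar c-1/(\beta\ell))t}\,\mathcal E(0),
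$$
which decays exponentially if $\beta C(1+\bar c)\ell<1$. ∎

**Lemma 8.** *Let $0<\ell<L_c$. On the road $[0,\ell]$ there is a causal law $z_0\mapsto U$, defined and linear for each path, and a constant $\gamma>0$, such that*
$$
\int_0^t|U|^2\le K_t^{1+N(t)}\|z_0\|^2,\qquad \mathbb E\|z(t)\|^2\le Ce^{-\gamma t}\|z_0\|^2.\tag{13}
$$

*Proof.* **Step 1: inputs of finite energy.** Choose $\ell'>\ell$ with $(\ell',0)$ stabilizable. Extend $z_0$ by zero to $[0,\ell']$, and take a causal solution with $\mathbb E\int_0^\infty\|z\|^2<\infty$. Between jumps, a component $w_k$ of speed $\lambda_k$ satisfies
$$
\frac d{dt}\int_\ell^{\ell'}(\ell'-x)w_k^2\,dx=\lambda_k(\ell'-\ell)\,w_k(\ell,t)^2+O(\|z\|^2).
$$
Integrating over each sojourn and summing gives
$$
\int_0^t|z(\ell,s)|^2ds\le C\Big(\|z_0\|^2+\|z(t)\|^2+\int_0^t\|z\|^2+\sum_{t_k\le t}\|z(t_k)\|^2\Big).
$$
Take expectations, use (8), and let $t\to\infty$ along times at which $\mathbb E\|z(t)\|^2$ is bounded. The trace at $\ell$ then has finite expected energy. Restricting the solution to $[0,\ell]$, we find that
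$$
\mathcal V_i(z_0)=\inf_{U\text{ causal}}\mathbb E\Big[\int_0^\infty(\|z\|^2+|U|^2)\,dt\ \Big|\ \sigma(0)=i\Big]
$$
is finite for every $z_0\in L^2(0,\ell)^{n+1}$.

By (6), the pairs $(z_0,U)$ of finite cost form a Hilbert space whose squared norm is $\|z_0\|^2$ plus the cost. Its projection to $z_0$ is onto. By the open mapping theorem, $\mathcal V_i(z_0)\le C\|z_0\|^2$. The minimizer is given by an orthogonal projection, so $\mathcal V_i$ is a quadratic form.

**Step 2: the law.** Let $\xi$ be the solution in the frozen mode $i$ with initial state $z_0$ and deterministic input $u$. Put
$$
J_i(z_0,u)=\int_0^\infty e^{-c_it}\Big(\|\xi\|^2+|u|^2+\sum_j\tau_{ij}\mathcal V_j(\xi)\Big)dt.
$$
A causal input is deterministic until the first jump. Conditioning on that jump gives $\inf_uJ_i(z_0,u)\le\mathcal V_i(z_0)$.

The functional $J_i$ is quadratic, lower semicontinuous, and coercive in $u\in L^2(e^{-c_it}dt)$. It therefore has a unique minimizer $u=\mathcal K_iz_0$. This minimizer is linear in $z_0$ and satisfies $\int_0^t|u|^2\le Ce^{c_it}\|z_0\|^2$. With $t_0=0$, define
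$$
U(t)=\big(\mathcal K_{\sigma(t_k)}z(t_k)\big)(t-t_k),\qquad t_k\le t<t_{k+1}.
$$
Applying (6) on each sojourn gives the first bound in (13). By the strong Markov property and induction on $k$,
$$
\mathbb E\Big[\int_0^{t_k}(\|z\|^2+|U|^2)\,dt+\mathbf 1_{t_k<\infty}\mathcal V_{\sigma(t_k)}(z(t_k))\Big]\le\mathcal V_i(z_0).
$$
Letting $k\to\infty$ shows that this law is optimal.

**Step 3: decay.** Let $h(t)=\mathbb E\int_t^\infty(\|z\|^2+|U|^2)$. Restarting the law at time $t$ cannot lower the cost. Thus, for almost every $t$,
$$
h(t)\le\mathbb E\,\mathcal V_{\sigma(t)}(z(t))\le C\,\mathbb E\|z(t)\|^2\le-Ch'(t),
$$
and so $h(t)\le Ce^{-\gamma t}\|z_0\|^2$.

Choose positive affine weights $\phi^\pm$ with $\phi^-(0)/\phi^+(0)$ and $\phi^+(\ell)/\phi^-(\ell)$ large. Between jumps, the derivative of $\int(\phi^+|w^+|^2+\phi^-|w^-|^2)dx$ is at most $C(\|z\|^2+|U|^2)$. At a jump, this energy increases by at most $C\|z\|^2$. By (8), for $s\le t$,
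$$
\mathbb E\|z(t)\|^2\le C\big(\mathbb E\|z(s)\|^2+h(s)\big).
$$
For $t\ge1$, averaging over $s\in[t-1,t]$ gives $\mathbb E\|z(t)\|^2\le Ch(t-1)$. For $t\le1$, take $s=0$. ∎

### 4.2 Moving the ramp upstream

**Lemma 9.** *Let $L-D<L_c$ and $\theta>0$. There are constants $T,K$ and a law $z_0\mapsto U$ on $[0,T]$, linear for each path, with the following properties. It has look-ahead $D$, it depends only on $\sigma|_{[0,T]}$, and for every initial mode*
$$
\int_0^T|U|^2\le K^{1+N(T)}\|z_0\|^2,\qquad \mathbb E\|z(T)\|^2\le\theta\|z_0\|^2.
$$

*Proof.* If $L<L_c$, use Lemma 8. Otherwise choose $\ell$ with $\max(0,L-D)<\ell<L_c$, and put $\Delta=L-\ell$. Then $0<\Delta<D$.

**Step 1: a virtual ramp at $\ell$.** Let $z^\circ$ be the solution on $[0,L]$ with $U=0$. Define $\bar z$ on $[0,\ell]$ to equal $z^\circ$ until time $\Delta$ and to follow the law of Lemma 8 afterwards. Both $z^\circ$ and $\bar z$ depend causally on the mode.

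For $T_1>\Delta$, to be chosen, put $T_2=T_1+\beta\Delta$ and $T=T_2+D$. Let
$$
g(t)=\begin{cases}\bar z(\ell,t)-z^\circ(\ell,t),&\Delta<t<T_1,\\-z^\circ(\ell,t),&T_1<t<T,\\0,&\text{otherwise}.\end{cases}
$$
Apply Lemma 3 with $x_0=\ell$ and the path frozen outside $[0,T]$. Set $\hat z=z^\circ+\mathcal Sg$ on $[\ell,L]$.

The trace $\hat z(\ell,\cdot)$ equals $\bar z(\ell,\cdot)$ on $(0,T_1)$ and vanishes on $(T_1,T)$. Since $g=0$ before time $\Delta$, two applications of (10) give
$$
\hat z(0)=z_0|_{[\ell,L]},\qquad \hat z(T_2)=0.
$$
With $\hat w=\mathbf T_\sigma\hat z$, define $U^\sharp=\hat w^-(L,\cdot)-R_\sigma\hat w^+(L,\cdot)$ on $[0,T_2]$, and $U^\sharp=0$ afterwards. Let $z^\sharp$ be the solution of (3)–(4) with this input.

By uniqueness, on $[0,T_1]$ the solution $z^\sharp$ equals $\bar z$ to the left of $\ell$ and $\hat z$ to the right. On $[T_1,T_2]$, the function equal to $0$ on the left and $\hat z$ on the right is also a solution with input $U^\sharp$, and it vanishes at $T_2$. By linearity, $z^\sharp(T)$ is therefore the uncontrolled evolution, from $T_1$ to $T$, of $\bar z(T_1)$ extended by zero.

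The length $T-T_1$ does not depend on $T_1$. The Markov property, (6) and (13) give
$$
\mathbb E\|z^\sharp(T)\|^2\le Ce^{-\gamma T_1}\|z_0\|^2\le\tfrac\theta2\|z_0\|^2\tag{14}
$$
once $T_1$ is large. We fix such a $T_1$. The constant of (9) does not enter (14).

By (10), $U^\sharp|_{[0,t]}$ depends only on $\sigma|_{[0,t+\Delta]}$. Freeze the path after $t+\Delta$ and apply (6), (9) and (13). For $t\le T_2$ this gives
$$
\int_0^t|U^\sharp|^2\le M(d)\|z_0\|^2\quad\text{if $\sigma$ is $d$-separated on }[0,t+\Delta].\tag{15}
$$

**Step 2: graded truncation.** Choose a partition $0=s_0<\dots<s_m=T_2$ of mesh at most $D-\Delta$. For numbers $d_0,\dots,d_{m-1}>0$, let $G_k$ be the event that $\sigma$ is $d_k$-separated on $[0,s_{k+1}+\Delta]$. Since $s_{k+1}+\Delta\le s_k+D$, the controller knows at time $s_k$ whether $G_k$ holds.

Let $k^*$ be the first $k$ for which $G_k$ fails, with $k^*=m$ if none fails. Set
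$$
U=U^\sharp\,\mathbf 1_{[0,s_{k^*})}.
$$
This law is linear in $z_0$, has look-ahead $D$, and depends only on $\sigma|_{[0,T]}$. By (15), on $\{k^*=k\}$,
$$
\int_0^T|U|^2\le M_k\|z_0\|^2,\qquad M_0=0,\quad M_k=M(d_{k-1})\ \text{ for }k\ge1.
$$
This proves the bound on $U$.

On $\{k^*=m\}$ we have $z=z^\sharp$. On the other events we use (6), the Cauchy–Schwarz inequality and (7). Together with (14), this gives
$$
\mathbb E\|z(T)\|^2\le\Big[\frac\theta2+\sum_{k=0}^{m-1}(1+M_k)\big(\mathbb EK_T^{2+2N(T)}\big)^{1/2}\big(\bar c^{\,2}Td_k\big)^{1/2}\Big]\|z_0\|^2.
$$
The constant $M_k$ depends on $d_{k-1}$ but not on $d_k$. We can therefore choose $d_0,d_1,\dots,d_{m-1}$ in this order so that each term of the sum is at most $\theta/(2m)$. ∎

### 4.3 Proof of Theorem 5

Lemma 7 gives $L_c>0$.

(a) Let $\ell=L-D>L_c$ and suppose that $(L,D)$ is stabilizable. Extend any initial state on $[0,\ell]$ by zero and take a stabilizing input. On $[0,\ell]\times[0,t]$, the solution depends only on the mode up to time $t$ and on the input up to time $t-D$. That part of the input also depends only on the mode up to time $t$.

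Hence $w^-(\ell,\cdot)-R_\sigma w^+(\ell,\cdot)$ is a causal input for the road $[0,\ell]$, and the corresponding solution is the restriction of $z$. So $(\ell,0)$ is stabilizable, which contradicts $\ell>L_c$.

(b) By (6), the uncontrolled solution satisfies $\mathbb E\|z(T_o)\|^2\le C_o\|z_0\|^2$. Apply Lemma 9 with $\theta=1/(8C_o)$, and put $P=T_o+T$. The feedback repeats the following cycle of length $P$.

1. Apply $U=0$ for a time $T_o$ and record $y$.
2. If the path was $d$-separated during this phase, compute the current state by Theorem 4(i). Otherwise use the estimate zero.
3. Apply the law of Lemma 9 to the estimate for a time $T$.

In the first cycle, the separated paths contribute at most $\theta C_o\|z_0\|^2$ to $\mathbb E\|z(P)\|^2$, by the Markov property at $T_o$. On the other paths the input is zero, and their contribution is at most
$$
\big(\mathbb EK_P^{2+2N(P)}\big)^{1/2}\big(\bar c^{\,2}T_od\big)^{1/2}\|z_0\|^2.
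$$
For small $d$ we obtain $\mathbb E\|z(P)\|^2\le\frac14\|z_0\|^2$.

The input in a cycle uses only the path in that cycle. Thus $z(kP)$ depends only on $\sigma|_{[0,kP]}$, and the Markov property gives $\mathbb E\|z(kP)\|^2\le4^{-k}\|z_0\|^2$. By (6) and Lemma 9,
$$
\mathbb E\Big[\sup_{kP\le s\le(k+1)P}\|z(s)\|^2+\int_{kP}^{(k+1)P}|U|^2\Big]\le C4^{-k}\|z_0\|^2.\tag{16}
$$
All physical times from $t$ onward lie in cycles with $k\ge\underline\mu t/P-1$. Summing (16) over these cycles gives (12). ∎

**Remark 10.** The truncated observer has gain at most $M(d)$. A deterministic detector error bounded by $\bar e$ therefore adds at most $C\bar e$ to $(\mathbb E\|z\|^2)^{1/2}$ in each cycle. Hence (16) remains true with $C\bar e^2$ added to its right-hand side.

## 5 The critical length of the traffic model

### 5.1 An explicit bound

Consider (2) with two modes and $c_1,c_2>0$. By (5), the eigenvectors for $-\mu$ and $\lambda_3$ are $(1,\kappa,0,0)$ and $(1,-\nu,0,0)$, where
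$$
\kappa=\frac{p_2\delta_1}{p_1\delta_2},\qquad \nu=\frac{\alpha_1\delta_2}{\alpha_2\delta_1}.
$$
Writing $\kappa_i,\nu_i$ for their values in mode $i$, put
$$
\Gamma=\frac{(\kappa_1-\kappa_2)(\nu_1-\nu_2)}{(\kappa_1+\nu_1)(\kappa_2+\nu_2)}.
$$

**Theorem 11.** *For the two-mode model (2), let Assumption A hold and let $\Gamma>0$. Then*
$$
L_c\le\bar L:=\max_{i=1,2}\frac{\max(\lambda_3^i,\mu_i)}{\Gamma c_i}.
$$
*In particular, if $c_1=c_2=c\to\infty$, then $L_c$ is of order $1/c$, and every fixed look-ahead $D<L$ eventually fails.*

*Proof.* The value $\bar L$ is unaffected by the change of time. Suppose that $\bar L<\ell<L_c$, and apply the law of Lemma 8 on $[0,\ell]$.

Let $w_1,\dots,w_4$ be the Riemann coordinates for $v_1^*,v_2^*,\lambda_3,-\mu$. In both modes, $\{w_1=w_2=0\}$ is the plane $\{\psi=0\}$. The $(3,4)$ block of $S_{12}$ is
$$
\frac1{\kappa_2+\nu_2}\begin{pmatrix}\kappa_2+\nu_1&\kappa_2-\kappa_1\\\nu_2-\nu_1&\nu_2+\kappa_1\end{pmatrix},
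$$
and that of $S_{21}$ is its inverse. The product of the off-diagonal entries divided by the determinant equals $\Gamma$. We can therefore rescale the eigenvectors so that both blocks have diagonal entries $\sqrt{1+\Gamma}$ and off-diagonal entries of modulus $\sqrt\Gamma$. Put
$$
\mathcal E=\int_0^\ell\big((\ell-x)w_3^2+x\,w_4^2\big)dx,\qquad I=\int_0^\ell(w_3^2+w_4^2)\,dx.
$$
Call $\int\chi\,w_kw_m\,dx$ a *cross term* if $k\ne m$ and $\chi$ is an affine function of $x$ depending on the mode.

Since $B$ vanishes on $\{\psi=0\}$, the source terms contain only $w_1$ and $w_2$. The boundary terms in $\dot{\mathcal E}$ are nonnegative. So, up to cross terms, $\dot{\mathcal E}\ge-\max(\lambda_3,\mu)I$ between jumps. Again up to cross terms, a jump increases $\mathcal E$ by at least $\Gamma\ell I$. Since $\ell>\bar L$, formula (8) gives
$$
\mathbb E\,\mathcal E(T)\ge\mathcal E(0)+\mathbb E\,\mathcal X,\tag{17}
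$$
where $\mathcal X$ is the integral over $[0,T]$ of finitely many cross terms. All terms are integrable by (6) and (13).

Take the initial states $w=(0,0,0,\sin qx)$ and let $q\to\infty$. Then $\mathcal E(0)\to\ell^2/4$. Along each path, the solution is a bounded linear function of the initial state, so it tends weakly to zero in $L^2((0,\ell)\times(0,T))$.

We use the following case of the div–curl lemma [14]. If two sequences tend weakly to zero in $L^2$ of a planar domain, and their derivatives along two respective independent directions are bounded in $L^2$, then their product tends to zero in distributions.

The four speeds are distinct, so this applies to $w_kw_m$, $k\ne m$, on each sojourn rectangle. By (6) and (13), strips of width $\varepsilon$ along the sides of a rectangle contribute $O(\varepsilon)$, uniformly in $q$. Hence $\mathcal X\to0$ along each path. Since $|\mathcal X|\le K_T^{1+N(T)}$, also $\mathbb E\,\mathcal X\to0$.

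Now (17) gives $\liminf_q\mathbb E\,\mathcal E(T)\ge\ell^2/4$ for every $T$, which contradicts (13). The last assertion follows from Lemma 7 and Theorem 5(a). ∎

### 5.2 Numerical example

We evaluate these formulas for the road of [26]:

- $L=1000$ m, $W=6$ m and $a_1=10$ m²;
- $\rho^*=(150,75)$ veh/km and $(V_1,V_2)=(80,60)$ km/h;
- $(\gamma_1,\gamma_2)=(2.5,2)$ and $(\overline{AO}_1,\overline{AO}_2)=(0.9,0.85)$.

The AV impact area switches at rate $c$ between values 10% below and above its nominal 40 m². Speeds in the table are in km/h.

| $a_2$ (m²) | $v_1^*$ | $v_2^*$ | $\lambda_3$ | $\mu$ | $\kappa$ | $\nu$ |
|---|---|---|---|---|---|---|
| 36 | 37.32 | 19.31 | 30.57 | 64.37 | 0.4635 | 0.2286 |
| 44 | 20.41 | 6.85 | 15.49 | 107.87 | 0.3989 | 0.2033 |

Assumption A holds, and so does the condition of Remark 2. For the model (2), $\Gamma\approx3.92\times10^{-3}$, so $L_c\le7700/c$ metres, with $c$ in s⁻¹.

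Take $c=20$ s⁻¹, a rate of the order simulated in [26]. Then $L_c\le385$ m. By Corollary 6, no controller stabilizes this road in mean square with 20 seconds of notice or less. With 56 seconds of notice, one detector achieves any prescribed decay rate, for every $c$.

## 6 Conclusion

For transversal Markov-jumping hyperbolic systems with one negative speed, a single length determines the information needed for mean-square stabilization, apart from the borderline case. With the mode known, one detector does as well as the full state, and each metre of look-ahead removes one metre of road. Linearized congested mixed traffic under Assumption A belongs to this class, whatever the size of the spacing jumps.

We have not decided the case $L-D=L_c$, and we bound $L_c$ without giving a closed formula. The mean-square results assume constant rates and exactly known jump times, and the gains produced by the proof may be large. Robustness to timing errors and the nonlinear model are not treated here.

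## References

[1] S. Amin, F. M. Hante, and A. M. Bayen. Exponential stability of switched linear hyperbolic initial-boundary value problems. *IEEE Trans. Automat. Control*, 57(2):291–301, 2012.

[2] J. Auriol, M. Pereira, and B. Kulcsar. Mean-square exponential stabilization of coupled hyperbolic systems with random parameters. *IFAC-PapersOnLine*, 2023.

[3] A. Aw and M. Rascle. Resurrection of "second order" models of traffic flow. *SIAM J. Appl. Math.*, 60(3):916–938, 2000.

[4] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[5] M. Burkhardt, H. Yu, and M. Krstic. Stop-and-go suppression in two-class congested traffic. *Automatica*, 125:109381, 2021.

[6] R. Carminati, H. Chen, R. Pierrat, and B. Shapiro. Universal statistics of waves in a random time-varying medium. arXiv:2104.00051, 2021.

[7] J.-M. Coron, L. Hu, G. Olive, and P. Shang. Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space. *J. Differential Equations*, 271:1109–1170, 2021.

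[8] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3:428–445, 1972.

[9] R. Essick, J.-W. Lee, and G. E. Dullerud. Control of linear switched systems with receding horizon modal information. *IEEE Trans. Automat. Control*, 59(9), 2014.

[10] L. Hu and G. Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139, 2026.

[11] Y. Ji and H. J. Chizeck. Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control. *IEEE Trans. Automat. Control*, 35(7):777–788, 1990.

[12] T. Li and B. Rao. Exact boundary controllability for quasi-linear hyperbolic systems. *SIAM J. Control Optim.*, 41(6):1748–1755, 2003.

[13] R. Mohan and G. Ramadurai. Heterogeneous traffic flow modelling using second-order macroscopic continuum model. *Phys. Lett. A*, 381(3):115–123, 2017.

[14] F. Murat. Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 5(3):489–507, 1978.

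[15] C. Prieur, A. Girard, and E. Witrant. Stability of switched linear hyperbolic systems by Lyapunov techniques. *IEEE Trans. Automat. Control*, 59(8):2196–2202, 2014.

[16] K. D. Running and N. C. Martins. Optimal preview control of Markovian jump linear systems. *IEEE Trans. Automat. Control*, 54(9), 2009.

[17] D. L. Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. *SIAM Rev.*, 20(4):639–739, 1978.

[18] T. Strecker, O. M. Aamo, and M. Cantoni. Boundary feedback control of 2×2 quasilinear hyperbolic systems: predictive synthesis and robustness analysis. arXiv:2104.04581, 2021.

[19] J.-W. Wang, H.-N. Wu, and H.-X. Li. Stochastically exponential stability and stabilization of uncertain linear hyperbolic PDE systems with Markov jumping parameters. *Automatica*, 48(3):569–576, 2012.

[20] H. Yu and M. Krstic. Traffic congestion control for Aw–Rascle–Zhang model. *Automatica*, 100:38–51, 2019.

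[21] H. M. Zhang. A non-equilibrium traffic model devoid of gas-like behavior. *Transp. Res. B*, 36(3):275–290, 2002.

[22] L. Zhang and C. Prieur. Stochastic stability of Markov jump hyperbolic systems with application to traffic flow control. *Automatica*, 86:29–37, 2017.

[23] Y. Zhang, J. Auriol, and H. Yu. Robust boundary stabilization of stochastic hyperbolic PDEs. arXiv:2312.16636.

[24] Y. Zhang, J. Auriol, and H. Yu. Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs. arXiv:2412.09019, 2024.

[25] Y. Zhang, Y. Cao, H. Yu, and L. Liu. Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay. arXiv:2607.02081, 2026.

[26] Y. Zhang, H. Yu, J. Auriol, and M. Pereira. Mean-square exponential stabilization of mixed-autonomy traffic PDE system. arXiv:2310.15547, 2023.
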